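\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\KO}{K_{\mathrm{O}}}
\newcommand{\KDK}{K_{\mathrm{DK}}}
\newcommand{\Esrc}{E_{\mathrm{src}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rphi}{\boldsymbol{\varphi}}

\begin{document}

\title{On the Gap in Omura's Strong Converse Exponent: Exact Value, Convexity, and Block Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joudeh and Tan recently showed that, for a discrete memoryless channel, Omura's exponent equals the strong converse exponent up to a threshold rate and exceeds it afterwards. We determine the excess. At every rate beyond the threshold, Omura's exponent is given by a min--max formula over decision rules that randomize on at most one output. The gap opens quadratically, linearly, or with a jump. We identify the case for every channel, and the leading constant in the first two. We then give a necessary and sufficient condition for Omura's exponent to be convex, and exhibit channels for which it is nonconvex or even discontinuous. Finally, we find in single-letter form how far the threshold moves when Omura's bound is applied to long blocks. Below an explicit maximal rate, the block exponents converge to the exact strong converse exponent for maximal error with distinct codewords and deterministic decoding.
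\end{abstract}

\section{Introduction}
Let $W$ be a discrete memoryless channel (DMC) from a finite set $\cX$ to a finite set $\cY$. We assume that every output has positive probability under some input, and we use natural logarithms. At rates above capacity, the probability of correct decoding tends to zero \cite{Wolfowitz1957}, and it does so exponentially in the blocklength \cite{Arimoto1973}. Omura \cite{Omura1975} bounded the exponent of this decay from above by
\begin{equation*}
\KO(R):=\min_{P,V:\,I(P,V)\ge R} D(V\|W|P),
\end{equation*}
where an empty minimum is $+\infty$. Dueck and K\"orner \cite{Dueck1979} proved that the true exponent, for the average error criterion, is
\begin{equation*}
\KDK(R):=\min_{P,V}\big\{D(V\|W|P)+|R-I(P,V)|^+\big\}.
\end{equation*}
Our subject is the gap $\Delta(R):=\KO(R)-\KDK(R)\ge0$.

The zeros of $\Delta$ were located by Joudeh and Tan \cite{JoudehTan2026}, who corrected a claim made in \cite{Oohama2012}. To state their result, write $W_{\max}(y):=\max_x W(y|x)$ and
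\begin{equation*}
C_\infty:=\log\sum_y W_{\max}(y),\quad
Q^\star(y):=\mathrm{e}^{-C_\infty}W_{\max}(y).
\end{equation*}
Let $\cM$ be the set of joint distributions that have output marginal $Q^\star$ and are supported on pairs with $W(y|x)=W_{\max}(y)$. Let $R^\star$ be the largest mutual information on $\cM$. Then \cite[Theorem~1]{JoudehTan2026} gives
\begin{align}
&\Delta(R)=0 \iff R\le R^\star, \label{eq:JT1}\\
&\KDK(R)=K_\infty(R):=R-C_\infty \quad\text{for } R\ge R^\star. \label{eq:JT2}
\end{align}
For a fixed composition, equality of the two exponents below the linear branch follows from the work of Cheng and Nakibo\u{g}lu \cite{ChengNakiboglu2020}. Tridenski and Zamir \cite{TridenskiZamir} compared an analogous pair of exponents for a fixed i.i.d.\ ensemble.

Three questions remain after \eqref{eq:JT1}. The first is how large the gap is. Its positivity is proved in \cite{JoudehTan2026} without an estimate, and a nonzero value is computed only for the binary erasure channel at $R=\log2$. The second is whether $\KO$ is convex, which is recorded there as unknown. The third concerns the codebook extension by which Dueck and K\"orner improved on Omura. One could instead apply Omura's bound to the product channel $W^n$, and it is natural to ask at which rates this also closes the gap.

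The difficulty in the first two questions is that $\KO$ is defined by a nonconvex program. Marton's exponent in lossy source coding shares this feature. Ahlswede \cite{Ahlswede1990} showed that it can be discontinuous, and Jitsumatsu \cite{Jitsumatsu2023} gave an exact parametric form of its inverse. We find similar phenomena above channel capacity.

\subsubsection*{Contributions}
The following results hold for every DMC with finite alphabets and unconstrained input.
\begin{list}{}{\setlength{\leftmargin}{1.8em}\setlength{\labelwidth}{1.4em}\setlength{\labelsep}{0.4em}\setlength{\itemsep}{2pt}\setlength{\parsep}{0pt}\setlength{\topsep}{2pt}}
\item[(i)] We evaluate $\KO(R)$ for all $R\ge R^\star$ and classify the onset of the gap as quadratic, linear, or discontinuous (Theorem~\ref{thm:main}(a)--(c)). In the quadratic case, the gap near $R^\star$ is exactly a source coding error exponent.
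\item[(ii)] We characterize the channels for which $\KO$ is convex (Theorem~\ref{thm:main}(d)). Convexity fails on an open set of channels with two inputs and three outputs.
\item[(iii)] We identify a rate $R^{\star\star}\ge R^\star$ such that Omura's bound for $W^n$ is tight for all large $n$ if $R<R^{\star\star}$, and is loose uniformly in $n$ if $R>R^{\star\star}$. Below a maximal rate $R_{\max}$, we also compute its limit and give it an operational meaning (Theorem~\ref{thm:block}).
\end{list}

\section{A Reduction to Almost Deterministic Decisions}
Let $\cJ$ be the compact convex set of distributions $J=P\times V$ on $\cX\times\cY$ that vanish wherever $W$ does. On $\cJ$, the functions $D_W(J):=D(V\|W|P)$ and $I(J):=I(P,V)$ are continuous, and $D_W$ is convex. We write $P$ and $Q$ for the marginals of $J$. For pairs with $W(y|x)>0$, define the cost $c(x,y):=\log\frac{W_{\max}(y)}{W(y|x)}\ge0$. Expanding the definitions, as in the proof of \cite[Lemma~2]{JoudehTan2026}, gives
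\begin{align}
F(J)&:=D_W(J)-I(J)+C_\infty \nonumber\\
&\phantom{:}=D(Q\|Q^\star)+\E_J[c(X,Y)]. \label{eq:F}
\end{align}
Thus $F$ is convex and nonnegative, and its zero set is $\cM$. We also have
\begin{equation}
D_W+|R-I|^+=\max\{D_W,\;K_\infty(R)+F\}. \label{eq:max}
\end{equation}
The right side is jointly convex in $(J,R)$, so $\KDK$ is convex.

It will be convenient to factor $J$ backwards, as $J=Q\times B$ with $J(x,y)=Q(y)B(x|y)$. Here $B$ ranges over the set $\cB$ of channels from $\cY$ to $\cX$ with $B(x|y)=0$ whenever $W(y|x)=0$. This set is a product of simplices. Its vertices form the set $\Phi$ of maps $\phi:\cY\to\cX$ with $W(y|\phi(y))>0$ for all $y$. We denote the union of its vertices and edges by $\cE$. Explicitly, $B\in\cE$ if $B$ is deterministic except possibly at one output, where it chooses between two inputs.

A map $\phi$ is \emph{maximum-likelihood} (ML) if $c(\phi(y),y)=0$ for all $y$. We write $\phi Q$ for the law of $\phi(Y)$ when $Y\sim Q$, and set $\pi_\phi:=\phi Q^\star$.

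Given $J=Q\times B$, let $\rphi$ be a random map with independent values $\rphi(y)\sim B(\cdot|y)$. Let $Y\sim Q$ be independent of $\rphi$ and put $X:=\rphi(Y)$, so that $(X,Y)\sim J$. By \eqref{eq:F} and the chain rule,
\begin{align}
\E[F(Q\times\rphi)]&=F(J), \label{eq:mixF}\\
\E[H(\rphi Q)]&=I(X;Y|\rphi)=I(J)+I(\rphi;Y|X). \label{eq:mixI}
\end{align}
Since $I(Q\times\phi)=H(\phi Q)$, it follows from \eqref{eq:mixI} that
\begin{equation*}
R^\star=\max_{\phi\ \mathrm{ML}}H(\pi_\phi),\qquad
\max_{J\in\cJ}I(J)=\log\nu,
\end{equation*}
where $\nu:=\max_{\phi\in\Phi}|\phi(\cY)|$. In particular, $\KO(R)$ is finite exactly for $R\le\log\nu$. We let $\Phi^\star$ be the set of ML maps with $H(\pi_\phi)=R^\star$.

\begin{lemma}\label{lem:edge}
For every $R\ge R^\star$,
\begin{equation}
\Delta(R)=\min\{F(J):J\in\cJ,\ I(J)\ge R\}. \label{eq:gap}
\end{equation}
If also $R\le\log\nu$, the minimum is attained by some $J=Q\times B$ with $B\in\cE$ and $I(J)=R$.
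\end{lemma}
\begin{IEEEproof}
Both sides are infinite if $R>\log\nu$, so let $R\le\log\nu$. By \eqref{eq:JT2} and \eqref{eq:F}, $\Delta(R)$ is the minimum of $F+I-R$ subject to $I\ge R$. It therefore suffices to prove the second assertion. For $R=R^\star$, take $Q^\star\times\phi$ with $\phi\in\Phi^\star$.

For $R>R^\star$, the minimum in \eqref{eq:gap} is positive. Every minimizer has $I=R$, since otherwise mixing in a small amount of a point of $\cM$ would keep it feasible and reduce $F$. Let $Q\times B_0$ be a minimizer, and consider the polytope
\begin{equation*}
\big\{B\in\cB:\E_{Q\times B}[c]=\E_{Q\times B_0}[c]\big\}.
\end{equation*}
On this polytope $F(Q\times B)$ is constant, and the convex function $B\mapsto I(Q\times B)$ is maximized at a vertex $B_1$. Hence $Q\times B_1$ is also a minimizer. If $B_1$ lay in the relative interior of a face of $\cB$ of dimension at least two, it could be moved in two opposite directions without violating the single linear constraint. It would then not be a vertex. Thus $B_1\in\cE$.
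\end{IEEEproof}

The last step is the edge property of reverse convex programs \cite{HillestadJacobsen1980}. It applies here because $F$ is affine in $B$ once $Q$ is fixed.

\subsection{Dual domain}
For $B\in\cB$ and $s\ge1$, define
\begin{equation*}
\Psi(s,B):=s\log\sum_x\Big(\sum_y W(y|x)B(x|y)^s\Big)^{1/s}.
\end{equation*}
For a map $\phi$, the inner sum is $p_\phi(x):=W(\phi^{-1}(x)|x)$, the probability that $\phi$ recovers the input $x$. We set
\begin{equation*}
\Psi(s):=\max_{\phi\in\Phi}\Psi(s,\phi)=\max_{\phi\in\Phi}\,s\log\sum_x p_\phi(x)^{1/s},
\end{equation*}
and let $P_{\phi,s}$ be the distribution proportional to $p_\phi^{1/s}$. The maximum $\Psi(1)=C_\infty$ is attained exactly by the ML maps, and these satisfy $P_{\phi,1}=\pi_\phi$.

Let $\cJ_B$ consist of those $J\in\cJ$ that vanish wherever $B$ does. On this compact convex set, define the continuous concave function
\begin{equation*}
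I_B(J):=H(P)+\E_J[\log B(X|Y)].
\end{equation*}
We have $I_B\le I$, with equality if $J=Q\times B$. The use of a backward channel as a free variable, and functions of the form $\Psi(s,B)$, go back to Arimoto's algorithms; see \cite{Arimoto1976}.

\begin{lemma}\label{lem:gibbs}
For $B\in\cB$ and $s\ge1$,
\begin{equation*}
\max_{J\in\cJ_B}\{sI_B(J)-D_W(J)\}=\Psi(s,B).
\end{equation*}
If $B=\phi\in\Phi$, every maximizer has input marginal $P_{\phi,s}$.
\end{lemma}
\begin{IEEEproof}
Put $a_x:=\sum_yW(y|x)B(x|y)^s$. For fixed $P$, the Gibbs variational formula shows that the maximum over $V$ is $sH(P)+\sum_xP(x)\log a_x$. By the same formula, this has maximum $\Psi(s,B)$, attained only at $P(x)\propto a_x^{1/s}$.
\end{IEEEproof}

\begin{lemma}\label{lem:dual}
For $s\ge1$, we have $\max_{\cJ}\{sI-D_W\}=\Psi(s)$. If $s>1$, every maximizer $J$ satisfies $I(J)=H(P_{\phi,s})$ for some $\phi\in\Phi$ with $\Psi(s,\phi)=\Psi(s)$.
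\end{lemma}
\begin{IEEEproof}
Since $sI-D_W=(s-1)I-F+C_\infty$, identities \eqref{eq:mixF} and \eqref{eq:mixI} show that the maximum is attained at some $Q\times\phi$. As $I=I_\phi$ on $\cJ_\phi$, Lemma~\ref{lem:gibbs} gives the first claim.

Let $s>1$ and let $J=Q\times B$ be a maximizer. Call $\phi$ \emph{possible} if $\Pr[\rphi=\phi]>0$. The same identities show that $Q\times\phi$ is a maximizer for every possible $\phi$, and that $I(\rphi;Y|X)=0$. By the latter, whenever $\phi$ is possible and the class $\phi^{-1}(x)\cap\operatorname{supp}Q$ is nonempty, this class equals the support of $V(\cdot|x)$.

Suppose that a possible $\phi$ sends distinct $y,y'\in\operatorname{supp}Q$ to the same input $x$. If $B(x'|y')>0$ for some $x'\ne x$, then changing $\phi(y')$ to $x'$ gives a possible map whose class at $x$ contains $y$ but not $y'$, a contradiction. Hence $B(x|y')=1$, and likewise $B(x|y)=1$. All possible maps therefore induce the same partition of $\operatorname{supp}Q$, and so have the same value of $H(\phi Q)$. This value is $I(J)$ by \eqref{eq:mixI}, and $\phi Q=P_{\phi,s}$ by Lemma~\ref{lem:gibbs}.
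\end{IEEEproof}

\subsection{Source coding exponent}
The error exponent of fixed-length lossless coding for a memoryless source $\pi$ is \cite{Csiszar2011}
\begin{equation*}
\Esrc(R,\pi):=\min_{P:\,H(P)\ge R}D(P\|\pi).
\end{equation*}
It vanishes for $R\le H(\pi)$. If $\pi$ is uniform on its support, it is infinite for $R>H(\pi)$. Otherwise it has the following standard expansion.

\begin{lemma}\label{lem:src}
Suppose that $v:=\operatorname{Var}_\pi[\log\pi(X)]>0$. Then $\Esrc(\cdot,\pi)$ is continuously differentiable near $H(\pi)$, and its derivative at $H(\pi)+\delta$ is $\delta/v+O(\delta^2)$ as $\delta\downarrow0$.
\end{lemma}
\begin{IEEEproof}
Let $P_\theta\propto\pi^{1-\theta}$ and $r(\theta):=H(P_\theta)$. The function $r$ is analytic near $0$, with $r(0)=H(\pi)$ and $r'(0)=v$, so it has a local analytic inverse. For $0\le\theta<1$, the distribution $P_\theta$ minimizes $D(P\|\pi)-\frac{\theta}{1-\theta}H(P)$. Hence $\Esrc(r(\theta),\pi)=D(P_\theta\|\pi)$, and for small $\theta$ the derivative at $r(\theta)$ is $\frac{\theta}{1-\theta}$. Finally, $r(\theta)=H(\pi)+\delta$ gives $\theta=\delta/v+O(\delta^2)$.
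\end{IEEEproof}

\section{Main Result}
Two constants govern the onset of the gap. The first is
\begin{equation*}
\sigma^2:=\max_{\phi\in\Phi^\star}\operatorname{Var}_{\pi_\phi}[\log\pi_\phi(X)].
\end{equation*}
If $\sigma^2=0$, then $k:=\mathrm{e}^{R^\star}$ is an integer, and every $\phi\in\Phi^\star$ divides $\cY$ into $k$ classes of $Q^\star$-probability $1/k$. In this case, we call a triple $(\phi,x,y)$ \emph{admissible} if
\begin{equation*}
\phi\in\Phi^\star,\quad x\notin\phi(\cY),\quad W(y|x)>0,\quad Q^\star(y)<1/k.
\end{equation*}
That is, an input left unused by $\phi$ can produce an output that shares its class with another. The second constant is
\begin{equation*}
\kappa:=\min_{(\phi,x,y)\ \mathrm{admissible}}\ \frac{c(x,y)}{-\log\big(kQ^\star(y)\big)},
\end{equation*}
with $\kappa:=\infty$ if there is no admissible triple.

\begin{theorem}\label{thm:main}
The following hold for every DMC $W$.
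\begin{list}{}{\setlength{\leftmargin}{1.6em}\setlength{\labelwidth}{1.2em}\setlength{\labelsep}{0.4em}\setlength{\itemsep}{2pt}\setlength{\parsep}{0pt}\setlength{\topsep}{2pt}}
\item[(a)] For every $R\ge R^\star$,
\begin{equation}
\KO(R)=\min_{B\in\cE}\ \sup_{s\ge1}\,\{sR-\Psi(s,B)\}. \label{eq:minmax}
\end{equation}
\item[(b)] If $\sigma^2>0$, then $\Delta(R)=\min_{\phi\in\Phi^\star}\Esrc(R,\pi_\phi)$ for all $R$ in a neighborhood of $R^\star$. In particular, as $\delta\downarrow0$,
\begin{equation*}
\Delta(R^\star+\delta)=\frac{\delta^2}{2\sigma^2}+O(\delta^3).
\end{equation*}
\item[(c)] Let $\sigma^2=0$. If $\kappa<\infty$, then $\kappa>0$,
\begin{equation*}
\Delta(R^\star+\delta)=\kappa\delta+o(\delta)\quad\text{as }\delta\downarrow0,
\end{equation*}
and $\KO$ is not convex. If $\kappa=\infty$, then $\KO$ jumps at $R^\star$, that is, $\lim_{\delta\downarrow0}\Delta(R^\star+\delta)>0$. The jump is finite if and only if $k<\nu$.
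\item[(d)] $\KO$ is convex on $[0,\log\nu]$ if and only if $\Psi(s)$ is differentiable on $(1,\infty)$. In that case,
\begin{equation}
\KO(R)=\sup_{s\ge1}\,\{sR-\Psi(s)\}\quad\text{for }R\ge R^\star. \label{eq:legendre}
\end{equation}
\end{list}
\end{theorem}

Together with \eqref{eq:JT1} and \eqref{eq:JT2}, part (a) gives the gap at every rate. Since $\cE$ is a finite union of segments, \eqref{eq:minmax} is a minimum of finitely many problems in two scalar variables. Formula \eqref{eq:legendre} continues Arimoto's family of lines \cite{Arimoto1973} past slope one, and part (d) says exactly when these lines describe $\KO$.

\begin{IEEEproof}
\emph{Part (a).} Fix $B\in\cE$. The function $D_W(J)+s(R-I_B(J))$ is continuous, convex in $J\in\cJ_B$, and affine in $s$. Lemma~\ref{lem:gibbs} and Sion's minimax theorem give
\begin{align}
&\sup_{s\ge1}\{sR-\Psi(s,B)\} \nonumber\\
&\quad=\min_{J\in\cJ_B}\sup_{s\ge1}\big\{D_W(J)+s(R-I_B(J))\big\} \nonumber\\
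&\quad=\min_{J\in\cJ_B:\,I_B(J)\ge R}\big\{D_W(J)+R-I_B(J)\big\}. \label{eq:fixedB}
\end{align}
Since $I_B\le I$, this is at least the minimum of $K_\infty(R)+F$ subject to $I\ge R$, which is $\KO(R)$ by Lemma~\ref{lem:edge}. For the reverse inequality we may assume $R\le\log\nu$. The minimizer $J=Q\times B$ of Lemma~\ref{lem:edge} has $I_B(J)=I(J)=R$, so for this $B$ the value of \eqref{eq:fixedB} is at most $D_W(J)=\KO(R)$.

\emph{Part (b).} Put $g(R):=\min_{\phi\in\Phi^\star}\Esrc(R,\pi_\phi)$. Both $g$ and $\Delta$ vanish for $R\le R^\star$. Since $\sigma^2>0$, maps with uniform $\pi_\phi$ can be dropped from the minimum. Lemma~\ref{lem:src} then gives $g(R^\star+\delta)=\delta^2/(2\sigma^2)+O(\delta^3)$. It also shows that $g$ has Lipschitz constant $O(\delta)$ on $(-\infty,R^\star+\delta]$. It remains to prove that $\Delta(R)=g(R)$ for $R=R^\star+\delta$ and small $\delta>0$.

Let $\phi$ and $P$ attain $g(R)$, and set
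\begin{equation*}
Q(y):=Q^\star(y)\,\frac{P(\phi(y))}{\pi_\phi(\phi(y))}.
\end{equation*}
Then $I(Q\times\phi)=H(P)\ge R$ and $F(Q\times\phi)=D(P\|\pi_\phi)$. Hence $\Delta(R)\le g(R)$.

Now let $J=Q\times B$ be a minimizer in \eqref{eq:gap}, and put $\eta:=\E_J[c]$. Since $D(Q\|Q^\star)\le g(R)$, we have $Q\to Q^\star$ as $\delta\downarrow0$. For small $\delta$, therefore, $Q\ge Q^\star/2$, and the maximum of $H(\phi Q)$ over ML maps is attained at some $\phi\in\Phi^\star$. The probability that $\rphi$ is not ML is at most $\sum_{x,y:\,c(x,y)>0}B(x|y)$. As $Q\ge Q^\star/2$, this is at most a constant times $\eta$. By \eqref{eq:mixI}, there is thus a constant $A>0$, depending only on $W$, such that
\begin{equation*}
R\le I(J)\le H(\phi Q)+A\eta.
\end{equation*}
The data processing inequality now yields
\begin{align*}
\Delta(R)=D(Q\|Q^\star)+\eta&\ge D(\phi Q\|\pi_\phi)+\eta\\
&\ge g(R-A\eta)+\eta.
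\end{align*}
The last expression is at least $g(R)$ once the Lipschitz constant of $g$ is below $1/A$.

\emph{Part (c).} We first compute the mutual information along an edge. Start from $Q\times\phi$, fix an output $y_0$, and write $x_0:=\phi(y_0)$, $q:=Q(y_0)$ and $P:=\phi Q$. Let $J^u$ be obtained by moving mass $u\in[0,q)$ from $(x_0,y_0)$ to $(x_1,y_0)$, where $x_1\ne x_0$. Differentiating $H(X)-H(X|Y)$ in $u$ gives
\begin{align}
I(J^u)&=H(P)+\int_0^u\lambda(t)\,\mathrm{d}t, \label{eq:along}\\
\lambda(t)&:=\log\frac{P(x_0)-t}{q-t}+\log\frac{t}{P(x_1)+t}. \nonumber
\end{align}

For the upper bound, suppose that $\kappa<\infty$ and let $(\phi,x_1,y_0)$ attain it. Take $Q=Q^\star$ and put $\gamma:=-\log(kq)>0$. Here $P(x_1)=0$ and $P(x_0)=1/k>q$, so $\lambda(t)>\gamma$ for $0<t<q$. Thus $\delta:=I(J^u)-R^\star$ increases continuously from zero with $u$, and $\delta>\gamma u$ for $u>0$. By \eqref{eq:JT1} and Lemma~\ref{lem:edge},
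\begin{equation*}
0<\Delta(R^\star+\delta)\le F(J^u)=u\,c(x_1,y_0)=\kappa\gamma u.
\end{equation*}
It follows that $\kappa>0$ and that
\begin{equation}
\Delta(R^\star+\delta)<\kappa\delta\quad\text{for all small }\delta>0. \label{eq:strict}
\end{equation}

For the lower bound, let $\kappa$ be finite or infinite. Consider any sequence $\delta_j\downarrow0$ such that $\Delta_j:=\Delta(R^\star+\delta_j)\to0$. We claim that $\kappa<\infty$ and $\liminf_j\Delta_j/\delta_j\ge\kappa$.

Pass to a subsequence that attains the lower limit, and take minimizers $J_j=Q_j\times B_j$ from Lemma~\ref{lem:edge}. Then $Q_j\to Q^\star$ by \eqref{eq:F}. Along a further subsequence, all $B_j$ lie on the segment between two fixed maps $\phi,\psi\in\Phi$ that agree outside one output $y_0$. Write $x_0:=\phi(y_0)$ and $x_1:=\psi(y_0)$, and label the maps so that $c(x_0,y_0)\le c(x_1,y_0)$. Then $\Delta_j\ge\sum_yQ_j(y)c(\phi(y),y)$, so $\phi$ is ML.

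For large $j$, every ML map $\chi$ satisfies
\begin{equation}
H(\chi Q_j)\le\log k<I(J_j). \label{eq:MLbound}
\end{equation}
Indeed, a map in $\Phi^\star$ takes only $k$ values, and any other ML map has $H(\pi_\chi)<\log k$. By convexity of $I(Q_j\times\,\cdot\,)$, it follows that $\psi$ is not ML and that $B_j\ne\phi$. In particular, $c(x_1,y_0)>0$. Thus $J_j$ arises from $Q_j\times\phi$ by moving a mass $u_j>0$ to $(x_1,y_0)$, and
\begin{equation}
\Delta_j\ge u_j\,c(x_1,y_0). \label{eq:cost}
\end{equation}
Hence $u_j\to0$ and $J_j\to Q^\star\times\phi$. Since $I(J_j)\to R^\star$, we get $\phi\in\Phi^\star$.

Apply \eqref{eq:along} with $Q=Q_j$ and $u=u_j$. By \eqref{eq:MLbound}, the integral is at least $\delta_j>0$. If $x_1\in\phi(\cY)$, then $P(x_1)\to1/k$, so $\lambda\to-\infty$ uniformly on $(0,u_j]$, which is impossible. Hence $x_1\notin\phi(\cY)$ and the second term of $\lambda$ vanishes. If $Q^\star(y_0)=1/k$, then $\phi^{-1}(x_0)=\{y_0\}$ and the first term vanishes as well, which is again impossible. The triple $(\phi,x_1,y_0)$ is therefore admissible, and $\lambda\to-\log(kQ^\star(y_0))$ uniformly on $(0,u_j]$. Consequently,
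\begin{equation*}
\delta_j\le u_j\big(-\log(kQ^\star(y_0))+o(1)\big).
\end{equation*}
Together with \eqref{eq:cost}, this proves the claim.

If $\kappa<\infty$, the claim and \eqref{eq:strict} show that $\Delta$ has right derivative $\kappa$ at $R^\star$ and lies strictly below its tangent there. Since $\KDK$ is affine beyond $R^\star$, the function $\KO$ is not convex. If $\kappa=\infty$, no sequence as above exists. As $\Delta$ is nondecreasing by \eqref{eq:gap}, its right limit at $R^\star$ is positive. This limit is finite exactly when $R^\star<\log\nu$.

\emph{Part (d).} Extend $\KO$ and $\KDK$ by zero to $R<0$, which does not affect convexity. The function $\KO$ is nondecreasing and, by compactness, lower semicontinuous. Its convex conjugate $\KO^*(s)$ is infinite for $s<0$ and equals $\max_{\cJ}\{sI-D_W\}$ for $s\ge0$. By Lemma~\ref{lem:dual}, $\KO^*=\Psi$ on $[1,\infty)$. For $s>1$, let
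\begin{equation*}
T(s):=\{R:\KO(R)=sR-\Psi(s)\}\subseteq\partial\Psi(s).
\end{equation*}
If $J$ maximizes $sI-D_W$, then $I(J)\in T(s)$. Conversely, if $R\in T(s)$ and $J$ attains $\KO(R)$, then $J$ is such a maximizer and $I(J)=R$. By Lemma~\ref{lem:dual}, $T(s)$ is thus nonempty and finite.

Suppose that $\KO$ is convex. Then $T(s)=\partial\Psi(s)$, which is an interval and hence a single point. So $\Psi$ is differentiable on $(1,\infty)$. Moreover, $\KO$ equals its biconjugate $\KO^{**}$. For $0\le s<1$ and $R\ge R^\star$,
\begin{equation*}
sR-\KO^*(s)\le s(R-R^\star)+\KO(R^\star)\le R-\Psi(1),
\end{equation*}
so slopes below one can be omitted. This gives \eqref{eq:legendre}.

Suppose conversely that $\Psi$ is differentiable on $(1,\infty)$. Then $T(s)=\{\Psi'(s)\}$, and $\Psi'$ is continuous and nondecreasing. For $s$ near $1$, only ML maps attain $\Psi(s)$, and for these $P_{\phi,s}\to\pi_\phi$. Lemma~\ref{lem:dual} therefore gives $\lim_{s\downarrow1}\Psi'(s)\le R^\star$. Since $D_W$ is bounded on $\cJ$, we also have $\Psi'(s)\to\log\nu$ as $s\to\infty$. Hence every $R\in(R^\star,\log\nu)$ belongs to some $T(s)$, and $\KO(R)=\KO^{**}(R)$ there. The same equality holds for $R\le R^\star$, where $\KO$ agrees with its convex minorant $\KDK$. It extends to $R=\log\nu$, because $\KO$ is lower semicontinuous and $\KO^{**}$ is nondecreasing. Thus $\KO$ is convex on $[0,\log\nu]$.
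\end{IEEEproof}

\begin{remark}
If $|\cX|,|\cY|\ge2$, part (b) applies to almost every channel. Indeed, a constant ML map forces all rows of $W$ to be equal. A nonconstant ML map has uniform $\pi_\phi$ only if the entries of $W$ satisfy one of finitely many nontrivial linear equations.
\end{remark}

\begin{remark}
A combinatorial search such as the one in \eqref{eq:minmax} is to be expected. For a channel with two inputs and identical rows, $\Delta(\log2)=0$ holds if and only if the row can be split into two parts of equal sum. This is the NP-complete partition problem; see \cite{Kovacevic2012} for closely related reductions.
\end{remark}

\subsection{Convexity for Binary Inputs}
With two inputs, the condition in part (d) becomes a comparison of products.

\begin{corollary}\label{cor:binary}
Let $\cX=\{0,1\}$. Then $\KO$ is convex if and only if some ML map maximizes $p_\phi(0)p_\phi(1)$ over $\phi\in\Phi$.
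\end{corollary}
\begin{IEEEproof}
For $0<u<1$ there is a constant $\beta_u>0$ such that, for all $a,b\ge0$,
\begin{equation*}
a^u+b^u=\beta_u\int_0^\infty\frac{\log\big(1+(a+b)t+ab\,t^2\big)}{t^{1+u}}\,\mathrm{d}t.
\end{equation*}
To see this, factor the polynomial as $(1+at)(1+bt)$ and rescale $t$ in each term. An ML map maximizes $p_\phi(0)+p_\phi(1)$. If it also maximizes the product, then taking $u=1/s$ shows that it attains $\Psi(s)$ for every $s>1$. Hence $\Psi$ is differentiable.

Conversely, let $\Psi$ be differentiable. Two maps that attain $\Psi(s)$ at the same $s>1$ have the same derivative $\partial_s\Psi(s,\phi)=H(P_{\phi,s})$ there. Their distributions $P_{\phi,s}$ thus agree up to exchanging the inputs, and so do their vectors $p_\phi=\mathrm{e}^{\Psi(s)}P_{\phi,s}^{\,s}$. Distinct functions $\Psi(\cdot,\phi)$ therefore attain $\Psi$ on disjoint closed subsets of $(1,\infty)$. By connectedness, one map $\phi$ attains $\Psi$ throughout. Letting $s\downarrow1$ shows that $\phi$ is ML. As $u\downarrow0$, the sum $a^u+b^u$ is at most $1$ if $ab=0$ and $a,b\le1$, and equals $2+u\log(ab)+O(u^2)$ if $ab>0$. Letting $s\to\infty$ thus shows that $\phi$ maximizes the product.
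\end{IEEEproof}

\section{Omura's Bound on Blocks}
Let $\KO^{(n)}(R)$ be $1/n$ times Omura's exponent for the channel $W^n$ at rate $nR$. For $J\in\cJ$, put $\mu(J):=\min\{H(P),H(Q)\}$, and define
\begin{gather*}
\overline K(R):=\min_{J\in\cJ:\,\mu(J)\ge R}\big\{D_W(J)+|R-I(J)|^+\big\},\\
R^{\star\star}:=\max_{J\in\cM}\mu(J),\qquad R_{\max}:=\max_{J\in\cJ}\mu(J).
\end{gather*}
Since $\mu\ge I$, we have $R^\star\le R^{\star\star}\le R_{\max}$. Since $\mu$ is concave, \eqref{eq:max} shows that all three quantities just defined are values of convex programs.

On the operational side, consider codes of length $n$ with $M\ge\mathrm{e}^{nR}$ \emph{distinct} codewords $\mathbf{x}_m$ and disjoint decoding sets $\mathcal{D}_m$. Let $p_{\min}(n,R)$ be the largest value of $\min_mW^n(\mathcal{D}_m|\mathbf{x}_m)$ over such codes. This is one minus the least maximal error probability.

\begin{theorem}\label{thm:block}
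The following hold for every DMC $W$ and $R\ge0$.
\begin{list}{}{\setlength{\leftmargin}{1.6em}\setlength{\labelwidth}{1.2em}\setlength{\labelsep}{0.4em}\setlength{\itemsep}{2pt}\setlength{\parsep}{0pt}\setlength{\topsep}{2pt}}
\item[(a)] $\KO^{(n)}(R)\ge\overline K(R)\ge\KDK(R)$ for every $n$.
\item[(b)] If $R<R_{\max}$, then
\begin{equation*}
\lim_{n\to\infty}\KO^{(n)}(R)=\lim_{n\to\infty}\frac{-\log p_{\min}(n,R)}{n}=\overline K(R).
\end{equation*}
\item[(c)] $\overline K(R)=\KDK(R)$ if and only if $R\le R^{\star\star}$. If $R<R^{\star\star}$, then $\KO^{(n)}(R)=\KDK(R)$ for all sufficiently large $n$.
\end{list}
\end{theorem}
\begin{IEEEproof}
\emph{Part (a).} The second inequality is immediate. For the first, let $(X^n,Y^n)$ have mutual information $I_n\ge nR$ and finite conditional divergence $D_n$ from $W^n$. Let $J=P\times V\in\cJ$ be the average of the laws of the pairs $(X_i,Y_i)$. Subadditivity and concavity of entropy give $H(X^n)\le nH(P)$, $H(Y^n)\le nH(Q)$ and $H(Y^n|X^n)\le nH(V|P)$. The first two bounds imply $\mu(J)\ge R$. Moreover,
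\begin{align*}
D_n&=-H(Y^n|X^n)-n\E_J[\log W]\ge nD_W(J),\\
D_n&=I_n-H(Y^n)-n\E_J[\log W]\\
&\ge n\big(R+D_W(J)-I(J)\big).
\end{align*}
Hence $D_n\ge n\overline K(R)$.

\emph{Part (b).} Take a code in which every message has positive success probability. Let $X^n$ be uniform on the codewords. Given $X^n=\mathbf{x}_m$, let $Y^n$ follow $W^n(\cdot|\mathbf{x}_m)$ conditioned on $\mathcal{D}_m$. Then $I_n=\log M$, and $D_n$ is the average of $-\log W^n(\mathcal{D}_m|\mathbf{x}_m)$. Therefore $\KO^{(n)}(R)\le-\frac1n\log p_{\min}(n,R)$. In view of part (a), it remains to construct codes whose exponent approaches $\overline K(R)$.

Fix $J\in\cJ$ with $\mu(J)>R$, and choose $n$-types $J_n\in\cJ$ converging to $J$. Let $\cT_X$ and $\cT_Y$ be the type classes of the marginals of $J_n$. Join $\mathbf{x}\in\cT_X$ to $\mathbf{y}\in\cT_Y$ if their joint type is $J_n$. This bipartite graph is regular on each side; let $d$ be the degree of each $\mathbf{x}$. Put
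\begin{equation*}
M:=\lceil\mathrm{e}^{nR}\rceil,\qquad
L:=\min\big\{\lceil d/2\rceil,\ \lfloor|\cT_Y|/(4M)\rfloor\big\}.
\end{equation*}
Since $\mu(J)>R$, we have $L\ge1$ and $|\cT_X|\ge2M$ for large $n$.

We choose codewords one at a time, and give each a decoding set of $L$ neighbors not used before. Suppose that fewer than $M$ have been chosen. At most a quarter of $\cT_Y$ is then used, so by regularity the elements of $\cT_X$ have on average at most $d/4$ used neighbors. At least half of $\cT_X$ thus has at most $d/2$ used neighbors. One of these elements is not yet a codeword, and it has at least $L$ unused neighbors. The procedure therefore yields $M$ codewords.

Each message is decoded correctly with probability $L\exp(n\E_{J_n}[\log W])$. The standard estimates for type classes \cite{Csiszar2011} give $\frac1n\log L\to\min\{H(V|P),H(Q)-R\}$. As $-\E_J[\log W]=D_W(J)+H(V|P)$, the resulting exponent is $D_W(J)+|R-I(J)|^+$. Finally, since $R<R_{\max}$ and $\mu$ is concave, a minimizer for $\overline K(R)$ is a limit of points $J\in\cJ$ with $\mu(J)>R$.

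\emph{Part (c).} Let $R>R^{\star\star}$. The compact set $\{J\in\cJ:\mu(J)\ge R\}$ does not meet $\cM$, so the minimum of $F$ on it is positive. By \eqref{eq:max} and \eqref{eq:JT2}, $\overline K(R)>K_\infty(R)=\KDK(R)$.

Let $R<R^{\star\star}$, and let $J=Q^\star\times B\in\cM$ attain $R^{\star\star}$. Draw a map $\rphi:\cY^n\to\cX^n$ with independent values $\rphi(\mathbf{y})\sim B^n(\cdot|\mathbf{y})$. Every realization is an ML map for $W^n$, and the counterpart of $Q^\star$ for this channel is $(Q^\star)^n$. Let $Y^n\sim(Q^\star)^n$ be independent of $\rphi$ and put $X^n:=\rphi(Y^n)$, so that $(X^n,Y^n)\sim J^n$. Separating the contribution of $Y^n$ from that of the other outputs, we obtain
\begin{equation*}
\E\big[\pi_{\rphi}(X^n)\,\big|\,X^n,Y^n\big]\le P^n(X^n)+(Q^\star)^n(Y^n).
\end{equation*}
Write $S_1:=-\log P^n(X^n)$ and $S_2:=-\log(Q^\star)^n(Y^n)$. These have means $nH(P)$ and $nH(Q^\star)$, and variances $O(n)$. By Jensen's inequality,
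\begin{align*}
\E[H(\pi_{\rphi})]&=\E[-\log\pi_{\rphi}(X^n)]\\
&\ge\E[\min\{S_1,S_2\}]-\log2\\
&\ge nR^{\star\star}-O(\sqrt n).
\end{align*}
For large $n$, the threshold $R^\star$ of $W^n$ thus exceeds $nR$. By \eqref{eq:JT1} applied to $W^n$, the quantity $n\KO^{(n)}(R)$ equals the Dueck--K\"orner exponent of $W^n$ at rate $nR$. Product distributions show that this is at most $n\KDK(R)$, so equality holds throughout part (a).

The equality $\overline K=\KDK$ extends to $R=R^{\star\star}$, since $\overline K$ is lower semicontinuous and $\KDK$ is continuous. (If $R^{\star\star}=0$, both vanish there.)
\end{IEEEproof}

The construction in part (b) is a maximal code argument in the manner of Feinstein \cite{Feinstein1954}. Maxima of the smallest marginal entropy over a prescribed support, such as $R_{\max}$, are familiar from Strassen's work on asymptotic spectra \cite{Strassen1991}.

\subsection{Maximal Versus Average Error}
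If codewords may be repeated, the exponent takes a particularly simple form.

\begin{corollary}\label{cor:max}
Let $0\le R<\log|\cY|$. For codes with possibly repeated codewords and deterministic decoders, the strong converse exponent under the maximal error criterion is
\begin{equation*}
\KDK(R)+\Esrc(R,Q^\star).
\end{equation*}
In this range, it equals the average error exponent if and only if $R\le H(Q^\star)$.
\end{corollary}
\begin{IEEEproof}
Form $W'$ by replacing each input with $|\cY|$ identical copies. A code with nonempty decoding sets has at most $|\cY|^n$ messages, so its codewords can be made distinct over the new alphabet. The problem is thus that of Theorem~\ref{thm:block}(b) for $W'$.

The channel $W'$ has the same $Q^\star$ and $C_\infty$ as $W$. Any $J\in\cJ$ can be lifted to $W'$ by choosing the copy uniformly and independently. This preserves $D_W$ and $F$, and makes $\mu$ equal to $H(Q)$. Merging the copies preserves $F$ and does not increase $D_W$. By \eqref{eq:max}, $W'$ has the same $\KDK$ as $W$. It also has $R_{\max}=\log|\cY|$ and $R^{\star\star}=H(Q^\star)$. Theorem~\ref{thm:block} now settles the case $R\le H(Q^\star)$.

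For $R>H(Q^\star)$, equations \eqref{eq:F} and \eqref{eq:max} bound the exponent below by $K_\infty(R)+\Esrc(R,Q^\star)$. A minimizer $Q$ for $\Esrc(R,Q^\star)$ has $H(Q)=R$, since otherwise it could be moved towards $Q^\star$. For an ML map $\phi$, the lift of $Q\times\phi$ has $I\le R$ and attains the bound. Finally, $K_\infty(R)=\KDK(R)$ because $H(Q^\star)\ge R^\star$.
\end{IEEEproof}

\section{Examples}
\subsection{A family with all three onsets}
Let $\cX=\cY=\{1,2,3,4\}$. For $\epsilon\in[0,2]$, consider
\begin{equation*}
W=\frac16\begin{bmatrix}4&0&1&1\\0&4&1&1\\1&1&2&2\\3-\epsilon&3-\epsilon&\epsilon&\epsilon\end{bmatrix},
\end{equation*}
with rows indexed by inputs. Here $Q^\star=(\frac13,\frac13,\frac16,\frac16)$. At $\epsilon=2$ there is an injective ML map, so $R^\star=H(Q^\star)$. The gap opens quadratically, with $\sigma^2=\frac29(\log2)^2$.

For $\epsilon<2$, the only ML map sends the outputs $(1,2,3,4)$ to $(1,2,3,3)$. Hence $R^\star=\log3$ and $\sigma^2=0$, and input $4$ is unused. If $\epsilon>0$, this input can produce outputs $3$ and $4$, and
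\begin{equation*}
\Delta(\log3+\delta)=\frac{\log(2/\epsilon)}{\log2}\,\delta+o(\delta).
\end{equation*}
If $\epsilon=0$, it produces only outputs of $Q^\star$-probability $1/3$, so $\kappa=\infty$. The map $(1,2,3,4)\mapsto(4,2,1,3)$ shows that $\nu=4$. Thus $\KO$ is finite on $[0,\log4]$ and discontinuous at $\log3$.

\subsection{Nonconvexity with two inputs}
The unique ML map of the channel
\begin{equation*}
W=\frac1{10}\begin{bmatrix}6&3&1\\5&2&3\end{bmatrix}
\end{equation*}
has $p_\phi=(0.9,0.3)$, with product $0.27$. Reassigning the middle output gives $(0.6,0.5)$, with product $0.30$. By Corollary~\ref{cor:binary}, $\KO$ is not convex. All the comparisons are strict, so the same holds for every channel sufficiently close to $W$.

\subsection{The binary erasure channel}
Let the erasure probability be $\epsilon\in(0,1)$. There are two maps in $\Phi$. Both are ML, and both have $p_\phi=(1,1-\epsilon)$ up to order. Hence $\KO$ is convex, and $R^\star=h(\frac{1-\epsilon}{2-\epsilon})$, where $h$ is the binary entropy function. We have
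\begin{equation*}
\Psi(s)=\max_{0\le\beta\le1}\{s\,h(\beta)+\beta\log(1-\epsilon)\},
\end{equation*}
and the maximizer runs through $[\frac{1-\epsilon}{2-\epsilon},\frac12)$ as $s$ runs through $[1,\infty)$. Therefore \eqref{eq:legendre} gives
\begin{equation*}
\KO(R)=h^{-1}(R)\log\frac1{1-\epsilon},\qquad R^\star\le R\le\log2,
\end{equation*}
where $h^{-1}$ takes values in $[0,\frac12]$. At $R=\log2$, this is the value found in \cite{JoudehTan2026}.

Dividing the erasure mass equally between the inputs gives a point of $\cM$ with uniform $P$. Hence $R^{\star\star}=\min\{\log2,H(Q^\star)\}$, where $Q^\star=(1-\epsilon,1-\epsilon,\epsilon)/(2-\epsilon)$. This exceeds $R^\star$ for every $\epsilon$. If $\epsilon\le2/3$, no entry of $Q^\star$ exceeds $1/2$, so $R^{\star\star}=\log2$ and long blocks close the gap at every rate below $\log2$. For $\epsilon$ near one we have $H(Q^\star)<\log2$, and at rates above $H(Q^\star)$ a gap remains for every blocklength.

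\section{Concluding Remarks}
Beyond $R^\star$, Omura's exponent is governed by how evenly a decision rule can divide the output alphabet. Tilting the output distribution gains information at a quadratic cost, unless the best ML decisions are already uniform. In that case, a small change gains information only by bringing in an unused input, at a linear cost. When no unused input can help, the exponent jumps. Passing to blocks relaxes this discrete problem to the two entropy constraints that define $\overline K$.

The reduction in Lemma~\ref{lem:edge} relies on the input distribution being free. We have not determined the possible onsets for a fixed composition or under a cost constraint, and Theorem~\ref{thm:block}(b) makes no assertion at the single rate $R=R_{\max}$.

\end{document}
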